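\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\spt}{\operatorname{sp}}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Distortion over a Fixed Two-Way Channel of Known Capacity Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that knowing the capacity region of a two-way channel does not make its joint source-channel coding problem solvable. We exhibit one explicit deterministic channel whose capacity region is a square, attained without adaptation. For this channel, no algorithm can take a finite memoryless source pair with rational probabilities, two $\{0,1\}$-valued distortion measures and a rational $\epsilon>0$, and return the least total distortion achievable at rate one to within $\epsilon$. The same holds when the reverse direction is removed, so that the sender observes nothing. Consequently, over these channels no computable sequence of outer bounds is tight for all sources, and no computable function bounds the blocklength of near-optimal codes. The main step is a converse showing that, for a family of sources, arbitrary adaptive codes approach zero distortion only if uncoded transmission does. We combine it with the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick.
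\end{abstract}

\section{Introduction}
In Shannon's two-way channel \cite{shannon}, two terminals transmit and listen at the same time, and each may adapt its inputs to what it has heard. Weng, Alajaji and Linder \cite{wal} studied the exchange of correlated sources over a discrete memoryless two-way channel (DM-TWC). They gave inner and outer bounds to the achievable distortion region and asked for a complete characterization.

For a general channel this question contains the capacity problem. The natural place to look for an answer is therefore among channels on which Shannon's inner and outer capacity bounds agree. The complete joint source-channel coding (JSCC) theorems of \cite{wal} all concern such channels, and each also restricts the sources or the distortion level. In this paper, we show that some restriction of this kind is unavoidable. There is a single channel with matching capacity bounds for which the distortion region cannot be computed from the sources and the distortion measures.

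\subsection{Literature Review}
Shannon \cite{shannon} derived inner and outer bounds to the capacity region of a DM-TWC. Han \cite{han} enlarged the inner bound by adaptive coding, and symmetry conditions that make Shannon's bounds agree were developed in \cite{wsal}. For noiseless links, the one-way lossy problem was solved by Wyner and Ziv \cite{wz} and the problem with finitely many rounds by Kaspi \cite{kaspi}. Ma and Ishwar \cite{mi} characterized the limit of infinitely many rounds. Braverman and Schneider \cite{bs} showed that the corresponding limit for zero-error function computation is computable.

For joint coding, Maor and Merhav \cite{mm} treated two independent one-way channels, and G\"und\"uz et al.\ \cite{gunduz} treated almost lossless transmission. In \cite{wal}, separate source and channel coding is shown to be optimal over symmetric DM-TWCs in four cases: independent sources, almost lossless transmission, sources with no Wyner--Ziv rate loss, and sources that are conditionally independent given a common part.

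\subsection{Notation and Problem Setup}
All alphabets are finite and logarithms are binary. Sums of bits are taken modulo two. We write $\dH$ for Hamming distance, $H_{\mathrm b}$ for binary entropy, and $A_V=(A_i)_{i\in V}$.

We use the model of \cite{wal}. The pairs $(S_{1,k},S_{2,k})$, $1\le k\le K$, are independent and identically distributed. Terminal $j$ observes $S_j^K$. The terminals make $N$ uses of a memoryless channel $P_{Y_1,Y_2|X_1,X_2}$, after which each reconstructs the other's source. The reconstruction of $S_j^K$ is judged by the average of a single-letter measure $d_j:\mathcal S_j\times\hat{\mathcal S}_j\to\mathbb R_{\ge0}$.

\subsection{Related Work and Our Approach}
Uncomputability is known for the capacity of channels with memory \cite{epg}, and undecidability for network coding \cite{li,ky}. A recent preprint \cite{gauss} treats the capacity of Gaussian networks. In those results the channel or network is the input, and the difficulty lies in what it can carry. Here there are two terminals, the channel is fixed and memoryless, and its capacity region is evident. The difficulty lies only in matching the source to it.

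Our source of undecidability is the refutation of the Aldous--Lyons conjecture \cite{bclv,bcv}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip}. We convert its subgroup tests into a problem of gluing triangles so that the vertices have prescribed neighborhoods. Undecidability results on prescribed neighborhoods go back to Bulitko and Cs\'oka (see \cite{csoka}), and consequences of \cite{bclv,bcv} for local statistics of graphs were drawn in \cite{ltv}.

In our channel, one terminal writes an array and the other chooses which part to read. In our sources, the side information tells the receiver which part of the source it needs, and the amount needed equals the capacity. To analyze a code, we run several fictitious receivers against the same array. This shows that almost every bit chosen by the receiver essentially depends on a single source symbol, which reduces the problem to a combinatorial one.

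The principle that correlation can force short or uncoded maps appears in \cite{dueck,sp}. Our tools are the Friedgut--Kalai--Naor theorem \cite{fkn}, Shearer's lemma \cite{shearer}, Marton's coupling \cite{marton}, and a conditionally independent copy as in \cite{zy}. The side information we use is the oblivious transfer correlation \cite{beaver}.

\subsection{Summary of Contributions}
\noindent$\bullet$ \textbf{Uncomputability}: for each of two explicit channels of known capacity, the optimal rate-one distortion is not a computable function of the sources and distortion measures, and it cannot be effectively approached from below (Theorem~\ref{thm:main}). This excludes finite-letter characterizations with computable cardinality bounds and non-strict constraints, as well as computable blocklength bounds (Corollary~\ref{cor}).

\noindent$\bullet$ \textbf{A Complete JSCC Theorem}: for these channels and a family of sources built from finite tiles, we determine exactly when zero distortion is achievable at rate one (Theorem~\ref{thm:jscc}). The converse applies to all adaptive codes.

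Section~\ref{sec:pre} collects definitions and tools. Section~\ref{sec:main} gives the construction and the main result. Section~\ref{sec:tiles} reduces subgroup tests to tiles, and Section~\ref{sec:jscc} presents the JSCC theorem and deduces the main result. Section~\ref{sec:ex} contains examples and Section~\ref{sec:con} concludes. The converse is proved in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Definitions}
\begin{definition}
An $(N,K)$ code consists of encoders $X_{j,n}=f_{j,n}(S_j^K,Y_j^{n-1})$ for $j=1,2$ and $1\le n\le N$, and decoders $\hat S_2^K=g_1(S_1^K,Y_1^N)$ and $\hat S_1^K=g_2(S_2^K,Y_2^N)$. A pair $(D_1,D_2)$ is achievable at rate one if some sequence of codes with $K\to\infty$ and $K/N\to1$ has expected distortions with upper limits at most $D_1$ and $D_2$. The distortion region is the convex closure of the achievable pairs. We let $D^*$ be the minimum of $D_1+D_2$ over this region.
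\end{definition}

An \emph{instance} consists of a rational distribution $P_{S_1,S_2}$ and two $\{0,1\}$-valued distortion measures.

\subsection{Subgroup Tests}
Let $\Sigma$ be a finite set, and let $\mathcal W$ be the set of reduced words of length at most $r\ge1$ in the free group on $\Sigma$. The empty word is written $1$. A \emph{test} is a family $\mathcal F$ of subsets of $\mathcal W$. Given a right action of the free group on a finite nonempty set, a point $p$ is \emph{accepted} if $\{w\in\mathcal W:pw=p\}\in\mathcal F$.

\begin{proposition}[{\cite[Theorems 7.3 and 7.4]{bclv}, \cite[Theorem 1.1]{bcv}}]\label{prop:al}
There is an algorithm that maps a Turing machine $M$ to a test $(\Sigma,r,\mathcal F)$ with the following properties. If $M$ halts, then some finite action has all its points accepted. If $M$ does not halt, then the fraction of accepted points is bounded away from one over all finite actions.
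\end{proposition}

In \cite{bclv}, a test is a distribution on finitely many such families. We accept a point if it passes all those of positive probability. Proposition~\ref{prop:al} is the only deep result that we use without proof.

\subsection{Three Auxiliary Lemmas}
The following are forms of known results \cite{shearer,marton,fkn}. Their proofs are in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:shearer}
Let $A=(A_i)_{i\in I}$ be random bits, let $F$ be a random variable, and let $V\subseteq I$ be a random set independent of $(A,F)$. Let $0\le\theta\le1$.
\begin{itemize}
\item[(a)] If $\Pr(i\in V)\ge\theta$ for all $i$, then $H(A_V|V,F)\ge\theta H(A|F)$.
\item[(b)] If $\Pr(i\notin V)\ge\theta$ for all $i$ outside a fixed set $P$, then
\[H(F|V,A_V)\ge\theta H(F|A_P)-\big(|I|-H(A)\big).\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:marton}
Let $B'$ be uniform on a product of $K$ finite sets and jointly distributed with $Z$. On an extension of the probability space there is a uniform $B$, independent of $Z$, with $\E\dH(B,B')\le\sqrt{K\,I(B';Z)}$.
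\end{lemma}

\begin{lemma}\label{lem:fkn}
For all $L$ and $\epsilon>0$ there is $\delta>0$ with the following property. Let $B_1,\dots,B_K$ be independent and uniform on sets of size at most $L$. Let $\phi$ be a $\pm1$-valued function of them with $\sum_k\operatorname{Var}\E[\phi|B_k]\ge1-\delta$. Then $\phi$ agrees with a $\pm1$-valued function of a single $B_k$ with probability at least $1-\epsilon$.
\end{lemma}

\section{An Uncomputability Theorem for a Fixed Channel}\label{sec:main}
\subsection{The Channels}
Put $(\ell_1,\dots,\ell_6)=(1,1,4,5,6,7)$. One use of the channel $\mathsf C_1$ consists of three \emph{corners} $g\in\mathbb Z_3$. The inputs in corner $g$ are as follows.
\begin{itemize}
\item Terminal 1 writes two \emph{registers} $u_{g,i,0},u_{g,i,1}\in\{0,1\}^{\ell_i}$ for each $1\le i\le6$. It also writes four \emph{switch bits} $v_{g,j,\nu}$, where $j\in\{1,2\}$ and $\nu\in\{0,1\}$.
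\item Terminal 2 chooses six bits $q_{g,1},\dots,q_{g,6}$, called \emph{selectors}, subject to
\begin{equation}\label{eq:rel}
q_{g,5}=q_{g,1}+q_{g,2}+q_{g,3},\qquad q_{g,6}=q_{g,1}+q_{g,2}+q_{g,4}.
\end{equation}
We call $\ell_i$ the \emph{width} of $q_{g,i}$, and $t_g=q_{g,3}+q_{g,4}$ the \emph{control} of the corner.
\end{itemize}
From corner $g$, terminal 2 receives the six registers $u_{g,i,q_{g,i}}$ and one switch bit. This bit is $v_{g,1,q_{g,1}}$ if $t_{g-1}=0$, and $v_{g,2,q_{g,2}}$ if $t_{g-1}=1$. Terminal 1 receives nothing. Thus in each use, terminal 1 writes $156$ one-bit \emph{cells}, of which $144$ lie in registers, and terminal 2 reads $75$ distinct cells.

The channel $\mathsf C_2$ consists of $\mathsf C_1$ in parallel with a copy of $\mathsf C_1$ in which the terminals are interchanged. No output has more than $75$ bits, and a receiver that keeps its selectors fixed has a noiseless $75$-bit link. Hence Shannon's inner and outer bounds coincide for both channels. The capacity regions are $[0,75]\times\{0\}$ for $\mathsf C_1$ and $[0,75]^2$ for $\mathsf C_2$. Independent inputs attain them without time-sharing.

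\subsection{Tiles and Assemblies}
\begin{definition}
A \emph{tile} is a finite nonempty set of \emph{slots} with two partitions, one into \emph{in-groups} and one into \emph{out-groups}. The two partitions have equally many groups, and each group has at least three slots.
\end{definition}

Fix a finite nonempty set $\mathcal T$ of tiles, and let $m_\tau$ be the number of slots of $\tau\in\mathcal T$.

\begin{definition}
An \emph{assembly} is a finite nonempty collection of disjoint copies of tiles from $\mathcal T$, together with a family of disjoint, cyclically ordered triples of slots. Let $\rho$ send each slot in a triple to its successor. If $\rho$ is defined on a whole out-group and maps it onto an in-group, both groups are \emph{matched}.

The \emph{defect} is the fraction of copies having an unmatched group. The \emph{profile} is the probability vector $\pi$ on $\mathcal T$ in which $\pi_\tau$ is the fraction of all slots that lie in copies of $\tau$. A probability vector is \emph{realizable} if it is a limit of profiles of assemblies whose defects tend to zero.
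\end{definition}

\subsection{Sources Built from Tiles}
In each tile, fix a cyclic order on every in-group. Let $e^+$ be the successor of slot $e$ in that order, and let $o(e)$ be the out-group of $e$. A \emph{demand} $b$ for the tile consists of bits $\alpha_e,\beta_e$ for each slot and a bit $\gamma_o$ for each out-group. To each slot $e$ we attach five linear \emph{forms} in these bits:
\begin{equation}\label{eq:forms}
\alpha_e,\quad \beta_e,\quad \beta_e+\gamma_{o(e)},\quad \alpha_e+\alpha_{e^+}+\beta_e,\quad \alpha_e+\alpha_{e^+}+\beta_e+\gamma_{o(e)}.
\end{equation}
Their \emph{sizes} are $3,4,5,6,7$, respectively. All forms of a tile are distinct and nonzero.

Each form $\lambda$ has two \emph{files} $A[\lambda,0]$ and $A[\lambda,1]$, which are binary strings whose length is the size of $\lambda$. The demand $b$ \emph{wants} the file $A[\lambda,\lambda(b)]$ for every $\lambda$. We write $A$ for the vector of all file bits and $V(b)$ for the set of wanted positions, so $|V(b)|=25m_\tau$.

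Given a probability vector $\pi$ on $\mathcal T$, one source symbol is generated as follows. Its type is $\tau\in\mathcal T$ with probability $3\pi_\tau/m_\tau$. With the remaining probability it has the empty type, which has no slots and a single demand. Given the type $\tau$, draw the following independently and uniformly: the files $A$, a demand $B$, a key bit $\kappa_b$ for every demand $b$, and a string $G$. The string $G$ has $75$ bits for $\mathsf C_2$ and is empty for $\mathsf C_1$. Set
\[S_1=(\tau,A,(\kappa_b)_b),\qquad S_2=(\tau,B,\kappa_B,G).\]
The distortion $d_1$ is $0$ if $\hat S_1=(\tau,b,\kappa_b,A_{V(b)})$ for some demand $b$, and is $1$ otherwise. The distortion $d_2$ is $0$ if $\hat S_2=G$, and is $1$ otherwise. Let $D^*(\pi)$ be the resulting value of $D^*$. A rational $\pi$ gives an instance.

Terminal 2 knows only the key $\kappa_B$, so its cheapest correct answer uses $b=B$. This requires $75$ bits per symbol on average. Hence the genie-aided outer bound \cite[Lemma 2]{wal} never excludes $(0,0)$ for these sources.

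\subsection{Main Result: Uncomputability}
\begin{theorem}\label{thm:main}
Fix the channel $\mathsf C_1$ or $\mathsf C_2$. No algorithm produces, for every instance, a sequence of rational numbers with supremum $D^*$. In particular, no algorithm takes an instance and a rational $\epsilon>0$ and returns $D^*$ to within $\epsilon$.
\end{theorem}

The proof is completed in Section~\ref{sec:jscc}.

\begin{corollary}\label{cor}
For each of the two channels, the following hold.
\begin{itemize}
\item[(i)] It is undecidable whether a given rational pair lies in the distortion region of a given instance.
\item[(ii)] No computable function of the instance and $\epsilon$ bounds the least $K$ for which some $(K,K)$ code has total distortion at most $D^*+\epsilon$.
\item[(iii)] No algorithm produces, for every instance, a sequence of programs
\[\min\{h_0(p):p\in[0,1]^n,\ h_1(p)\le0,\dots,h_s(p)\le0\},\]
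with computable functions $h_i$, whose values have supremum $D^*$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
(i) The region is closed upwards and contains $(1,1)$. Testing the points of a grid would therefore approximate $D^*$.

(ii) The best total distortion of a $(K,K)$ code is computable, and it is at least $D^*$ because the code can be repeated. A search up to the bound would approximate $D^*$.

(iii) The value of a program exceeds a rational $t$ exactly when the minimum of $\max(h_0-t,h_1,\dots,h_s)$ over the cube is positive. This minimum is a computable real number. We could thus enumerate all rationals below $D^*$.
\end{IEEEproof}

Part (iii) covers any single-letter or finite-letter region given by Markov conditions and non-strict inequalities on entropies and distortions, with computable bounds on the number and sizes of the auxiliary variables. It also covers computable hierarchies of such outer bounds.

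\section{From Subgroup Tests to Tiles}\label{sec:tiles}
\begin{proposition}\label{prop:tiles}
From a Turing machine $M$ one can compute a finite, possibly empty, set $\mathcal T$ of tiles that has a realizable vector if and only if $M$ halts.
\end{proposition}
\begin{IEEEproof}
Let $(\Sigma,r,\mathcal F)$ be the test of Proposition~\ref{prop:al}, and let $s$ range over $\Sigma\cup\Sigma^{-1}$.

\emph{Construction.} Take $|\mathcal W|^2$ colors. A \emph{label} $c$ consists of a base color $|c|$ and a color $c(s)$ for each $s$. A \emph{chart} consists of labels $(c_w)_{w\in\mathcal W}$ and a reflexive symmetric relation $\sim$ on the set $C=\{c_w:w\in\mathcal W\}$, subject to four conditions:
\begin{enumerate}
\item distinct labels in $C$ have distinct base colors;
\item the \emph{center} $c_1$ is related to every label in $C$;
\item if $w,ws\in\mathcal W$, then $|c_{ws}|=c_w(s)$ and $c_w\sim c_{ws}$;
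\item $\{w:c_w=c_1\}\in\mathcal F$.
\end{enumerate}
Assign distinct powers of two, each at least $4$, as weights to all triples of labels with positions indexed by $\mathbb Z_3$.

For every chart and every $g\in\mathbb Z_3$ we form a tile. For each ordered pair $c'\sim c''$, consider the triple with entries $c_1,c',c''$ in positions $g,g+1,g+2$. Create as many slots as its weight, and put them in the out-group indexed by $c'$ and the in-group indexed by $c''$. There are $|C|$ groups of each kind.

Give the out-group $c'$ the \emph{name} $(c_1,c')$, and the in-group $c''$ the name $(c'',c_1)$. The size of a group determines its name. Indeed, the binary expansion of the size determines the set of triples that contribute to it. These triples carry the name in two consecutive positions, and their remaining entry ranges over a set containing both labels of the name. If there are several triples, the position that varies identifies the name. If there is only one, it is $(c,c,c)$ for some $c$, and the name is $(c,c)$.

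\emph{Suppose that $M$ halts.} Take a finite action with all points accepted. Call $p'$ \emph{near} $p$ if $p'\in p\mathcal W$. A greedy coloring $\chi$ with $|\mathcal W|^2$ colors is injective on each set $p\mathcal W$. Label $p$ with the base color $\chi(p)$ and the colors $\chi(ps)$. Then each $p$ has a chart, in which $c_w$ is the label of $pw$ and $\sim$ records nearness.

For each $(g,p)$, take one copy of the corresponding tile. Its slots can be written $(g,p,p',p'',i)$, where $p,p',p''$ are pairwise near and $i$ runs up to the weight. The map
\[\rho(g,p,p',p'',i)=(g+1,p',p'',p,i)\]
has orbits of size three and maps every out-group onto an in-group. This assembly has defect zero, so its profile is realizable.

\emph{Suppose that some vector is realizable.} Consider assemblies with $n$ copies and vanishing defect. Call a copy \emph{sound} if all its groups are matched. Matched groups have equal sizes and hence equal names. So for a sound copy $x$ and a label $c$ of its chart, the out-group $c$ is mapped into a copy $x^+(c)$ with center $c$. Likewise, the in-group $c$ comes from a copy $x^-(c)$ with center $c$. Tiles have bounded size, so all but $o(n)$ copies $x$ are sound and have all their neighbors $x^\pm(c)$ sound. Call these copies \emph{good}.

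Let $x$ be good and let $c'\sim c''$ in its chart. Take a slot $e$ in its out-group $c'$ and its in-group $c''$. Then $\rho e$ lies in $x^+(c')$, and $\rho^2e=\rho^{-1}e$ lies in $x^-(c'')$, whose center is $c''$. Hence $c''$ belongs to the chart of $x^+(c')$, and
\begin{equation}\label{eq:tri}
\big(x^+(c')\big)^+(c'')=x^-(c'').
\end{equation}

For a sound copy $x$ with chart $(c_w)$, put $\varphi(x)=x^+(c_1)$ and $\varphi_s(x)=x^+(c_s)$. The map $\varphi$ is injective, because the in-group of $\varphi(x)$ indexed by its own center comes from $x$. Extend $\varphi$ to a permutation of all copies, extend $\varphi_s$ arbitrarily, and set $\sigma_s=\varphi^{-1}\circ\varphi_s$.

For a good $x$, let $y_w=x^+(c_w)$. Suppose $w,ws\in\mathcal W$. The copy $y_w$ has center $c_w$. By condition 3 and \eqref{eq:tri}, its chart contains $c_{ws}$, which by condition 1 is the only label there with base color $c_w(s)$. Applying \eqref{eq:tri} to $c_w\sim c_{ws}$ and to $c_{ws}\sim c_{ws}$ gives
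\[\varphi_s(y_w)=y_w^+(c_{ws})=x^-(c_{ws})=y_{ws}^+(c_{ws})=\varphi(y_{ws}).\]
Thus $\sigma_s(y_w)=y_{ws}$.

All but $o(n)$ copies equal $y_1=\varphi(x)$ for a good $x$, and $\sigma_{s^{-1}}\circ\sigma_s$ fixes each of these. After changing $o(n)$ values, we may therefore assume that $\sigma_s$ and $\sigma_{s^{-1}}$ are inverse permutations. They define a right action in which, for all but $o(n)$ good $x$, we have $y_1w=y_w$ for every $w\in\mathcal W$. Finally, $y_w=y_1$ exactly when $c_w=c_1$. By condition 4, the accepted fraction tends to one, so $M$ halts.
\end{IEEEproof}

\section{A Complete JSCC Theorem for Tile Sources}\label{sec:jscc}
\subsection{Characterization of Zero Distortion}
\begin{lemma}\label{lem:lip}
For all $\pi$ and $\pi'$, we have $|D^*(\pi)-D^*(\pi')|\le\|\pi-\pi'\|_1$.
\end{lemma}
\begin{IEEEproof}
Since $m_\tau\ge3$, the two distributions of the type are at total variation distance at most $\|\pi-\pi'\|_1$. Both terminals know the types. With common randomness, they can draw new types from an optimal coupling and replace each symbol whose type changes by a fresh symbol of the new type, keeping $G$. They then apply a code designed for $\pi'$. Each replaced symbol adds at most one to the distortion. Fixing the best value of the common randomness gives a deterministic code.
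\end{IEEEproof}

\begin{theorem}\label{thm:jscc}
For either channel, every finite tile set $\mathcal T$ and every probability vector $\pi$ on $\mathcal T$, we have $D^*(\pi)=0$ if and only if $\pi$ is realizable. In that case, non-adaptive uncoded transmission suffices.
\end{theorem}
\begin{IEEEproof}
We prove achievability here and the converse in Appendix~\ref{app:conv}. Take an assembly with $m$ slots and profile $\pi'$, and assign a source symbol of the right type to each copy. Spend one channel use on each triple, with its slots assigned to the corners in cyclic order.

In the corner of slot $e$, terminal 2 sets
\[(q_1,q_2,q_3,q_4)=(\alpha_e,\ \alpha_{e^+},\ \beta_e,\ \beta_e+\gamma_{o(e)}).\]
Then $q_3,\dots,q_6$ are the last four forms in \eqref{eq:forms}, and the control is $\gamma_{o(e)}$. Terminal 1 writes the files of these four forms in the corresponding registers. It puts the first and third bits of $A[\alpha_e,\nu]$ in $u_{g,1,\nu}$ and $v_{g,1,\nu}$. It puts the second and third bits of $A[\alpha_{e^+},\nu]$ in $u_{g,2,\nu}$ and $v_{g,2,\nu}$.

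The switches of a matched in-group all receive the same control. For either value of it, they deliver the third bit of the wanted file of every $\alpha_e$ in the group. So terminal 2 obtains all wanted files of every copy whose groups are all matched. Over $\mathsf C_2$, the reverse direction carries $G$.

Under $\pi'$, the law of large numbers lets the terminals arrange all but $o(K)$ of the nonempty symbols into at most $3K/m$ such assemblies. These need at most $K$ channel uses. Hence $D^*(\pi')$ is at most the defect. Now let $\pi'\to\pi$ and apply Lemma~\ref{lem:lip}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
Suppose that such an algorithm exists. Given $M$, compute $\mathcal T$ by Proposition~\ref{prop:tiles}, and stop at once if it is empty. Otherwise, for each $n$ compute a finite set $\Pi_n$ of rational probability vectors on $\mathcal T$ that is $1/n$-dense in the $\ell_1$ norm. Run the algorithm in parallel on all these instances. Stop when, for some $n$, it has produced a number exceeding $1/n$ for every $\pi\in\Pi_n$.

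By Lemma~\ref{lem:lip} and compactness, this happens exactly when $D^*(\pi)>0$ for all $\pi$. By Theorem~\ref{thm:jscc} and Proposition~\ref{prop:tiles}, the procedure therefore stops exactly when $M$ does not halt. This is impossible, since the non-halting machines are not recursively enumerable. \hfill\IEEEQEDhere

\section{Examples and Discussion}\label{sec:ex}
\subsection{Examples}
\begin{example}[\textbf{Uncoded Transmission Beats Separation}]
Take one tile with three slots, which form one in-group and one out-group. A single triple gives an assembly of defect zero, so $D^*=0$.

Separate coding over $\mathsf C_1$ cannot achieve this. It would need a zero-distortion Wyner--Ziv auxiliary variable $T$ with $I(S_1;T|S_2)\le75$. The single-letter form of \eqref{eq:forge} below then forces the decoder to use $b=B$. Since $B$ is independent of $(S_1,T)$, the variable $T$ and the keys determine all $150$ file bits. This gives $I(S_1;T|S_2)\ge150$, a contradiction.
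\end{example}

\begin{example}[\textbf{The Genie-Aided Bound Is Not Tight}]
Take one tile with eight slots, in-groups of sizes $3$ and $5$, and two out-groups of size $4$. No group can be matched. Hence $D^*>0$ over both channels, although \cite[Lemma 2]{wal} permits zero distortion.
\end{example}

\subsection{Scope of the Result}
Listing all $(K,K)$ codes gives computable upper bounds whose infimum is $D^*$. Theorem~\ref{thm:main} is thus consistent with multi-letter limits and with formulas having unbounded auxiliary alphabets. The obstruction is on the side of the converse.

The accuracy $\epsilon$ and the distortion measures are part of the input. We do not prove uncomputability at one fixed accuracy or for Hamming distortion. Nor do we exhibit a single source whose optimal distortion is a noncomputable number.

\section{Conclusions}\label{sec:con}
We exhibited fixed deterministic two-way channels whose capacity regions are evident but whose rate-one distortion regions cannot be computed from the sources and distortion measures. Tightness of Shannon's capacity bounds is therefore not enough for a computable JSCC theorem covering all sources. It remains to determine which channels do admit such a theorem, and whether one exists for Hamming distortion over all channels with matching capacity bounds.

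\begin{appendix}
\subsection{Proof of the Converse Part of Theorem~\ref{thm:jscc}}\label{app:conv}
Assume $D^*(\pi)=0$. Take codes with $K\to\infty$, $K/N\to1$ and both distortions tending to zero. All $o(K)$ terms refer to this sequence, and constants depend only on $\mathcal T$. Claims~1--4 replace the adaptive selectors by fixed functions of single source symbols. Claims~5--7 extract an assembly from these functions.

From now on, $A$ denotes the files of all $K$ symbols, $b=(b_1,\dots,b_K)$ a demand vector, and $V(b)$ the set of all wanted positions. The array written by terminal 1 is $X\in\{0,1\}^{156N}$. Let $\Gamma$ consist of all types, all keys and $G^K$. Once $\Gamma$ is fixed, terminal 2 has, for each demand vector, a deterministic adaptive strategy that reads $75N$ cells. This strategy can be run on any array.

\begin{claim}
We can fix $\Gamma$ so that each $\tau\in\mathcal T$ occurs $3K\pi_\tau/m_\tau+o(K)$ times and the following holds. There are a random variable $Z$ that determines a uniform $A$ and an array $X$, a uniform demand vector $B$ independent of $Z$, and a demand vector $\Psi$ that is a function of $(Z,B)$. Let $T$ consist of $\Psi$ and the outputs of the strategy for $\Psi$ on $X$, and let $V=V(B)$. Then
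\begin{equation}\label{eq:basic}
H(\Psi|B),\quad H(A_V|T,B),\quad H(T|B,A_V),\quad |H(T|B)-75N|
\end{equation}
are all $o(K)$.
\end{claim}
\begin{IEEEproof}
Let $\Psi$ be the actual demand vector. Let $\hat b_k$ be the demand named in $\hat S_{1,k}$, and let $\mathcal E_k$ be the event that $\hat S_{1,k}$ has distortion zero. Given $S_{2,k}$, a fixed reconstruction is correct with probability at most $2^{-25m_{\tau_k}}$, and at most half of this if it names a demand other than $\Psi_k$. Applying data processing to the indicator of correctness gives
\begin{align}
75N&\ge I(S_1^K;\hat S_1^K|S_2^K)\ge\sum_kI(S_{1,k};\hat S_{1,k}|S_{2,k})\nonumber\\
&\ge\sum_k\Big(\E\big[\mathbf 1_{\mathcal E_k}\big(25m_{\tau_k}+\mathbf 1\{\hat b_k\ne\Psi_k\}\big)\big]-H_{\mathrm b}(\Pr\mathcal E_k)\Big).\label{eq:forge}
\end{align}
Since $\E[25m_{\tau_k}]=75$, we get $\sum_k\Pr(\hat b_k\ne\Psi_k)=o(K)$. So terminal 2 recovers $A_{V(\Psi)}$ except at $o(K)$ symbols in expectation.

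Over $\mathsf C_2$, Fano's inequality gives $I(G^K;Y_1^N|S_1^K)\ge75K-o(K)$, so $H(Y_1^N|S_1^K,G^K)=o(K)$. As $X$ is a function of $(S_1^K,Y_1^N)$, we have $H(X|A,\Gamma)=o(K)$. Over $\mathsf C_1$ this entropy is zero. By Markov's inequality and the law of large numbers, we can fix $\Gamma$ so that the type counts are as stated and the last two conclusions still hold.

Now $A$ and $\Psi$ are independent and uniform, so $I(A,X;\Psi)\le H(X|A)=o(K)$. Lemma~\ref{lem:marton} gives a uniform $B$, independent of $(A,X)$, with $\E\dH(B,\Psi)=o(K)$. Let $Z$ consist of $(A,X)$ and, for each $b$, a sample from the law of $\Psi$ given $(A,X)$ and $B=b$. Taking $\Psi$ to be the sample indexed by $B$ preserves the joint law of $(A,X,B,\Psi)$.

Fano's inequality bounds the first two quantities in \eqref{eq:basic}. The other two follow because $H(T|B)\le H(\Psi|B)+75N$ and $H(A_V|B)=75K+o(K)$.
\end{IEEEproof}

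The transcript $T=T(Z,B)$ determines the vector $Q=Q(Z,B)$ of all $18N$ selectors, the set $R$ of cells read, and $X_R$. Let $U$ be the contents of all $144N$ register cells.

The \emph{antipode} $\bar b$ is obtained from $b$ by flipping all bits $\alpha_e$ and $\beta_e$. This flips every form, so $V(\bar b)$ is the complement of $V(b)$. We write $\bar T=T(Z,\bar B)$, and similarly for other quantities and other copies of $B$. The estimates \eqref{eq:basic} apply to any uniform demand vector independent of $Z$. A sum over $q$ runs over all selectors, and $\ell(q)$ is the width of $q$.

\begin{claim}
We have $\sum_q\Pr(q=\bar q)=o(K)$, $H(Q|B)=o(K)$ and $H(U)=144N-o(K)$.
\end{claim}
\begin{IEEEproof}
By \eqref{eq:basic}, $H(A|T,\bar T,B)=o(K)$. Hence
\begin{equation}\label{eq:two}
H(T,\bar T|B,\Psi,\bar\Psi)\ge150N-o(K).
\end{equation}
Given $(\Psi,\bar\Psi)$, run the two strategies in turn and list the contents of the distinct cells read. This list is a prefix-free description of $(T,\bar T)$ of length $|R\cup\bar R|$. Therefore $\E|R\cap\bar R|=o(K)$, which proves the first assertion.

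Fano's inequality now gives $H(Q|\bar Q)=o(K)$. So both $H(Q|B,A_V)$ and $H(Q|B,A_{\bar V})$ are $o(K)$. Since $A_V$ and $A_{\bar V}$ are independent given $B$, we have $I(Q;A_V|B)\le H(Q|B,A_{\bar V})$. This proves the second assertion.

Finally, $(T,\bar T)$ is determined by $\Psi$, $\bar\Psi$, $U$ and the $6N$ switch bits received. The third assertion follows from \eqref{eq:two}.
\end{IEEEproof}

A binary function of one demand is \emph{odd} if the antipode always flips it. A \emph{wiring} assigns to each selector either an odd function of a single $b_k$ or the constant $0$. In the first case the selector is \emph{attached} to $k$, and in the second it is \emph{void}.

\begin{claim}
Let $\Delta=\Delta_K\to\infty$. There are wirings $\hat Q(z,\cdot)$, with at most $\Delta$ selectors attached to each symbol, such that $\E\dH(Q,\hat Q(Z,B))=o(K)$ and the expected number of void selectors is $o(K)$.
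\end{claim}
\begin{IEEEproof}
Obtain $\tilde B$ from $B$ by resampling each $B_k$ independently with probability $1/2$. Every file bit lies outside $V\cup\tilde V$ with probability $3/8$. The two transcripts reveal all of $U$ except one register for each selector with $q=\tilde q$. By Lemma~\ref{lem:shearer}(b) and \eqref{eq:basic},
\[\tfrac38H(U)\le H(U|B,\tilde B,A_{V\cup\tilde V})\le o(K)+\sum_q\ell(q)\Pr(q=\tilde q).\]
Since $\sum_q\ell(q)=72N$, the weighted average of $\Pr(q=\tilde q)$ is at least $3/4-o(1)$.

For fixed $Z$, let $\omega_j$ be the squared norm of the degree-$j$ part of $(-1)^q$ in its orthogonal decomposition with respect to $B_1,\dots,B_K$ \cite[Ch.~8]{od}. Then
\[\Pr(q=\tilde q|Z)=\tfrac12+\tfrac12\sum_j2^{-j}\omega_j\le\tfrac34+\tfrac14\omega_0-\tfrac18\sum_{j\ge2}\omega_j.\]
Also $\omega_0\le\Pr(q=\bar q|Z)$, because $(-1)^q$ and $(-1)^{\bar q}$ have the same mean. By Claim~2, the average of $\omega_0$ over $q$ and $Z$ tends to zero. Hence the average of $\omega_1$ tends to one.

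Lemma~\ref{lem:fkn} now gives functions $\hat q$ of single symbols with total expected error $o(K)$. A function of one demand that is not odd agrees with its value at the antipode with probability bounded below by a constant. By Claim~2, there are $o(K)$ such functions in expectation, and we make these selectors void.

Let $J=J(Z)$ be the set of symbols with more than $\Delta$ attached selectors. Then $|J|\le18N/\Delta=o(K)$, so $H(J)=o(K)$. Obtain $B^J$ from $B$ by taking the antipode on $J$ only. It is uniform and independent of $Z$, and
\[H(T^J|B,A_V)\le H(J)+O(N/\Delta)+H(T^J|B^J,A_{V(B^J)})=o(K).\]
As before,
\[\tfrac12H(U)\le H(U|B,A_V)\le o(K)+\sum_q\ell(q)\Pr(q=q^J).\]
Thus $\sum_q\Pr(q\ne q^J)=o(K)$. But every $\hat q$ attached to $J$ takes different values at $B$ and $B^J$. So the expected number of these selectors is $o(K)$, and we make them void too.
\end{IEEEproof}

A wiring defines a set $\hat R(b)$ of $75N$ cells through the reading rule of the channel, whether or not \eqref{eq:rel} holds.

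\begin{claim}
There are a fixed wiring and a law of $(A,X)$, independent of $B$, for which
\begin{equation}\label{eq:frozen}
|A|-H(A),\qquad H(X_{\hat R(B)}|B,A_V),\qquad 75N-H(X_{\hat R(B)}|B)
\end{equation}
are all $o(K)$. Here $|A|$ is the number of file bits. The wiring has $o(K)$ void selectors and satisfies \eqref{eq:rel} identically in all but $o(K)$ corners.
\end{claim}
\begin{IEEEproof}
Put $\eta=H(Q|B)=o(K)$. Apply Claim~3 with $\Delta$ growing so slowly that $\Delta\sqrt{K\eta}=o(K)$. Take a uniform demand vector $B'$ independent of $Z$, and let $Q'=Q(Z,B')$. Let $Z'$ be a conditionally independent copy of $Z$ given $(B',Q')$. Then $(Z',B')$ has the law of $(Z,B')$, and $Q(Z',B')=Q'$. Moreover,
\[I(Z,B';Z')=I(B',Q';Z')=\eta.\]
Hence $I(Z;Z')\le\eta$ and $I(B';Z,Z')=I(B';Z'|Z)\le\eta$.

By Lemma~\ref{lem:marton}, we may take $B$ independent of $(Z,Z')$ with $\E\dH(B,B')\le\sqrt{K\eta}$. Both $\hat Q(Z,B')$ and $\hat Q(Z',B')$ are within expected distance $o(K)$ of $Q'$. Changing the demand of one symbol changes at most $\Delta$ selectors of each wiring. Therefore
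\begin{equation}\label{eq:close}
\E\dH\big(Q(Z,B),\hat Q(Z',B)\big)\le o(K)+2\Delta\sqrt{K\eta}=o(K).
\end{equation}

Let $\hat R$ be the set read by $\hat Q(Z',B)$. By \eqref{eq:close}, it differs from $R$ in $o(K)$ cells in expectation. We have
\begin{align*}
H(A|Z')&\ge|A|-\eta,\\
H(X_{\hat R}|B,A_V,Z')&\le H(T|B,A_V)+\E|\hat R\setminus R|,\\
H(T|B)-\eta\le H(T|B,Z')&\le H(\Psi|B)+\eta+H(X_{\hat R}|B,Z')+\E|R\setminus\hat R|.
\end{align*}
The three quantities in \eqref{eq:frozen}, computed given $Z'=z'$, are thus nonnegative with mean $o(K)$. Choose $z'$ so that they, the number of void selectors, and the conditional version of \eqref{eq:close} are all $o(K)$. Use the wiring $\hat Q(z',\cdot)$ and the law of $(A,X)$ given $Z'=z'$.

The true selectors satisfy \eqref{eq:rel}. Each relation involves at most four symbols, so if it is not an identity for the wiring, it fails with probability bounded below by a constant. The last assertion follows.
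\end{IEEEproof}

We now work with the objects of Claim~4. Each cell is read on a fixed event concerning $B$. Two kinds of cells will be called \emph{tame} and given a \emph{support}.
\begin{itemize}
\item A register cell of a non-void selector is tame. It is read on an event of probability $1/2$. If this event is $\{\lambda=\nu\}$ for a form $\lambda$, its support is the file $A[\lambda,\nu]$. Otherwise its support is empty.
\item A switch cell is tame if it is read on an event $\{\gamma_o=\nu',\ \alpha_e=\nu\}$, where $o$ and $e$ may belong to different symbols. Its support is the file $A[\alpha_e,\nu]$.
\end{itemize}
For a set $E$ of tame cells, let $\spt E$ be the set of bit positions in the union of their supports.

\begin{claim}
Let $\delta(b)$ be the maximum of $|E|-|\spt E|$ over all sets $E\subseteq\hat R(b)$ of tame cells. Then $\E\delta(B)=o(K)$.
\end{claim}
\begin{IEEEproof}
Fix a set $E$ of tame cells and put $P=\spt E$. Suppose that a variable $\Xi$, generated from $B$ and independent coins, determines a set $E(\Xi)\subseteq E\cap\hat R(B)$ such that, for a constant $\theta>0$,
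\begin{equation}\label{eq:xi}
\Pr(j\in E(\Xi))\ge\theta\ \text{ for } j\in E,\qquad \Pr(i\notin V|\Xi)\ge\theta\ \text{ for } i\notin P.
\end{equation}
Apply Lemma~\ref{lem:shearer}(b) for each value of $\Xi$, and then Lemma~\ref{lem:shearer}(a) to $X_E$. This gives
\[H(X_{\hat R(B)}|B,A_V)\ge\theta^2H(X_E|A_P)-\big(|A|-H(A)\big).\]
By \eqref{eq:frozen}, $H(X_E|A_P)=o(K)$, uniformly over such $E$. We verify \eqref{eq:xi} in two cases.

First, let $E$ consist of register cells attached to symbols of one type, each read on the event $\{B_k\in\mathcal G\}$ for the same set $\mathcal G$. Let $\Xi$ be the set of those symbols $k$ involved in $E$ for which $B_k\in\mathcal G$ and an independent fair coin shows heads. Let $E(\Xi)$ be the cells of $E$ attached to them. Each cell is chosen with probability $1/4$.

Given $\Xi$, a demand $B_k$ with $k\in\Xi$ is uniform on $\mathcal G$. A file of that symbol which is wanted by all of $\mathcal G$ lies in $P$, because $\mathcal G$ contains exactly half of the demands. For $k\notin\Xi$, every demand retains at least half of its prior probability. So \eqref{eq:xi} holds.

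Second, let $E$ consist of tame switch cells. Mark each file in $P$ if it is wanted and its own fair coin shows heads. Let $\Xi$ consist of the marks and all bits $\gamma_o$. Let $E(\Xi)$ be the cells whose support is marked and whose condition on $\gamma_o$ holds. Each cell is chosen with probability $1/8$.

The bits $\beta_e$ are independent of $\Xi$ and of the other demand bits. So a file whose form contains some $\beta_e$ is unwanted with conditional probability $1/2$. A file $A[\alpha_e,\nu]$ outside $P$ is unwanted with conditional probability $1$, $1/3$ or $1/2$, according as the other file of $\alpha_e$ is marked, unmarked in $P$, or outside $P$. Again \eqref{eq:xi} holds.

Every set $E$ of tame cells is a union of a bounded number of sets of these two kinds. Hence $H(X_E)\le|\spt E|+o(K)$, uniformly in $E$. If $E\subseteq\hat R(b)$, then also
\[|E|\le H(X_E)+75N-H(X_{\hat R(b)}).\]
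Maximize over $E$, average over $b$, and use \eqref{eq:frozen}.
\end{IEEEproof}

Call a corner \emph{proper, with slot $e$}, if its selectors equal
\[\alpha_e,\quad\alpha_{e^+},\quad\beta_e,\quad\beta_e+\gamma_{o(e)},\quad\alpha_e+\alpha_{e^+}+\beta_e,\quad\alpha_e+\alpha_{e^+}+\beta_e+\gamma_{o(e)},\]
up to additive constants and an interchange of the first two.

\begin{claim}
After $o(K)$ channel uses are discarded, all remaining corners are proper and have distinct slots.
\end{claim}
\begin{IEEEproof}
Say that a selector \emph{sits on} the form $\lambda$ if it equals $\lambda$ plus a constant. The \emph{load} of a form is the total width of the selectors sitting on it. A form is \emph{overloaded} if its load exceeds its size.

Fix $b$ with $\delta(b)=o(K)$. Let $E$ consist of the register cells read under $b$ by the non-void selectors that sit on no form or on an overloaded form. Then $|E|-|\spt E|$ is the total width of the former selectors plus the total excess of load over size. The load of an overloaded form is at most eight times its excess. So there are only $o(K)$ such selectors. Discard them and the void selectors.

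Before discarding, there were $3N$ selectors of each width from $4$ to $7$. There are $3N+o(K)$ forms of each size from $3$ to $7$. A remaining selector of width $7$ must sit on a form of size $7$, which it fills. So all but $o(K)$ forms of size $7$ are filled in this way. Discard the $o(K)$ selectors on the other forms of size $7$, and repeat the argument for $6$, $5$ and $4$. Now each selector of width at least $4$ sits alone on a form of its own size, and each selector of width $1$ sits on some $\alpha_e$.

Discard every channel use that contains a discarded selector or a corner in which \eqref{eq:rel} is not an identity. In a remaining corner, let $\lambda_1,\dots,\lambda_6$ be the forms of its selectors. Then $\lambda_5=\alpha_e+\alpha_{e^+}+\beta_e$ for some slot $e$. The identity $\lambda_5=\lambda_1+\lambda_2+\lambda_3$ forces $\lambda_3=\beta_e$ and $\{\lambda_1,\lambda_2\}=\{\alpha_e,\alpha_{e^+}\}$.

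If $\lambda_6$ belongs to slot $f$, the second identity forces $\{f,f^+\}=\{e,e^+\}$ and $\lambda_4=\beta_f+\gamma_{o(f)}$. In-groups have at least three slots, so $f=e$. The corner is therefore proper. Distinct corners have distinct slots because $\lambda_5$ carries only one selector.
\end{IEEEproof}

Regard the nonempty source symbols as copies of tiles. The remaining channel uses give disjoint cyclically ordered triples, which cover all but $o(K)$ slots. This is an assembly with $\Theta(K)$ copies, and by Claim~1 its profile tends to $\pi$.

\begin{claim}
The defect of this assembly tends to zero.
\end{claim}
\begin{IEEEproof}
Up to a constant, the switch of a covered slot $e$ is controlled by $\gamma_{o(\rho^{-1}e)}$. Its four cells are tame. For one value of the control, the cell read has the wanted file of $\alpha_e$ as its support. For the other value, it has the wanted file of $\alpha_{e^+}$.

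Call $e$ a \emph{break} if $e$ and $e^+$ are covered and $o(\rho^{-1}e)\ne o(\rho^{-1}e^+)$. At a break, the two controls are independent uniform bits. With probability $1/4$, both switches therefore read a cell supported on the wanted file of $\alpha_{e^+}$. Each of the two corners also reads a one-bit register with that support. So four cells are read whose common support has three bits. Distinct breaks concern distinct files. Hence $\E\delta(B)$ is at least a quarter of the number of breaks, and by Claim~5 there are $o(K)$ breaks.

It follows that all but $o(K)$ in-groups are covered and have their preimage under $\rho$ inside a single out-group. Groups have bounded size, so all but $o(K)$ out-groups are unions of such preimages. Each of these unions contains at least one preimage, and there are equally many in-groups and out-groups. So all but $o(K)$ of them consist of exactly one. Thus only $o(K)$ groups are unmatched.
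\end{IEEEproof}

Hence $\pi$ is realizable, which completes the converse. \hfill\IEEEQEDhere

\subsection{Proofs of the Auxiliary Lemmas}\label{app:aux}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:shearer}]
Order $I$, and let $A_{<i}$ denote the bits preceding $i$. For (a), average the inequality $H(A_v|F)\ge\sum_{i\in v}H(A_i|F,A_{<i})$ over the values $v$ of $V$.

For (b), put $c_i=1-H(A_i|F,A_P,A_{<i})\ge0$ for $i\notin P$. For each $v$,
\[H(F|A_v)\ge H(F|A_P)-I(F;A_{v\setminus P}|A_P)\ge H(F|A_P)-\sum_{i\in v\setminus P}c_i.\]
The last sum has mean at most $(1-\theta)\sum_{i\notin P}c_i$, and
\[\sum_{i\notin P}c_i=|I\setminus P|-H(A|A_P)+I(F;A|A_P)\le|I|-H(A)+H(F|A_P).\]
This proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:marton}]
Marton's inequality \cite{marton} states that any law $\mu$ on a product of $K$ finite sets can be coupled with a product law $\mu_0$ at expected Hamming distance at most $\sqrt{K D(\mu\|\mu_0)(\ln2)/2}$. Apply it to the law of $B'$ given each value of $Z$, with $\mu_0$ uniform, and use Jensen's inequality.
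\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:fkn}]
Put $\phi_k=\E[\phi|B_k]-\E\phi$, $v_k=\E\phi_k^2$, $v=\sum_kv_k$ and $\Lambda=\sum_k\phi_k$. Then $\|\phi-\Lambda\|_2^2=1-v\le\delta$. Since $\phi_k^2\le Lv_k$, Hoeffding's inequality bounds $\|\Lambda\|_6$ in terms of $L$. By the Cauchy--Schwarz inequality, $\|\phi-\Lambda\|_4\to0$ uniformly as $\delta\to0$. So $\E\Lambda^4\to1$. On the other hand,
\[\E\Lambda^4=\sum_k\E\phi_k^4+3\Big(v^2-\sum_kv_k^2\Big)\ge3v^2-2\max_kv_k.\]
Hence $\max_kv_k\to1$. For a maximizing $k$, the function $\phi$ differs from the sign of $\phi_k$ with probability at most $\|\phi-\phi_k\|_2^2=1-v_k$.
\end{IEEEproof}
\end{appendix}

\end{document}
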